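# THE PRICE OF UNBIASEDNESS IN TESTING VARYING COEFFICIENT ADDITIVE MODELS

Claude

*Autonomous unpublished manuscript*

*Abstract:* The rate-optimal test of Park, Hwang, and Park (2011) for the parametric form of a coefficient function can have limiting power below its level. We determine how far this defect can be repaired. Our model has at least two coefficient functions, bounded exogenous β-mixing predictors with an unknown nondegenerate distribution, and heteroscedastic errors with three moments. The null family is regular, and the tested coefficient has $p+1$ bounded derivatives. Among possibly randomized tests of level $\alpha$ whose power never falls below $\alpha-b$, the minimax separation rate is

$$(K/n^2)^{(p+1)/(4p+5)}+(K/n)^{1/2},\qquad K=1+\log(1/b)/\log n,$$

for $\exp(-n^{1-\varepsilon})\le b\le1$ and any fixed $0<\varepsilon<1$. Thus the shortfall in power of a rate-optimal test can be made smaller than any given power of $n$, but not smaller than all powers. The lower bound holds with Gaussian errors of known variance, and with any number of derivatives for the nuisance coefficients and the design. We also give two submodels in which exactly unbiased rate-optimal tests exist.

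*Key words and phrases:* Analytic continuation, minimax testing, similar tests, unbiased tests, varying coefficient models.

## 1. Introduction

A specification test should reject a false model at least as often as a true one. This property, unbiasedness, is central to parametric testing theory. The minimax theory of nonparametric testing does not impose it, since that theory only constrains the power outside a neighborhood of the null hypothesis.

We study the two requirements together in the varying coefficient model

$$Y^i=\sum_{j=1}^d f_j(X_j^i)T_j^i+\sigma(\mathbf X^i,\mathbf T^i)\epsilon^i,\qquad i=1,\ldots,n. \tag{1.1}$$

Yang et al. (2006) tested whether a coefficient is constant. Park, Hwang, and Park (2011) treated a general parametric hypothesis, and obtained the optimal separation rate $n^{-(2p+2)/(4p+5)}$ for a coefficient of smoothness $p+1$. Their Section 4.2 also exhibits alternatives against which the limiting power is below the level, even with the optimal bandwidth. They trace this to smoothing bias and call it "intrinsic to all nonparametric methods".

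Here we ask how much of this shortfall is unavoidable. We call the largest amount by which the power falls below the level the *deficit* of a test. For $d\ge2$, bounded exogenous predictors and the regularity conditions of Section 6.1, we find the minimax separation rate among tests with deficit at most $b$, for every $b\ge\exp(-n^{1-\varepsilon})$.

The answer has two sides. For every fixed $A$, a randomized test attains the rate $n^{-(2p+2)/(4p+5)}$ with deficit at most $n^{-A}$. Its null rejection probability is also within $n^{-A}$ of the level, although the errors have only three moments. On the other hand, no test attains this rate if its deficit decreases faster than every power of $n$. The obstruction comes from a nuisance coefficient combined with uncertainty about the design. Smoothing alone does not force a deficit, as we show in Section 5.

Optimal separation rates go back to Ingster (1993); see also Fan, Zhang, and Zhang (2001) and Guerre and Lavergne (2005). Gao and Gijbels (2008) studied the accuracy of the level of kernel tests by Edgeworth expansion. It is classical that analyticity or completeness may leave only trivial unbiased tests; see Lehmann (1952) and Linnik (1968). Shah and Peters (2020) showed that conditional independence cannot be tested without restrictions on the distribution. These impossibility results give no trade-off between deficit and rate.

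Freeman (2026) bounded the local power of honest tests when a nuisance parameter can conceal a shift in the parameter of interest. In our lower bound the nuisance functions can be far smaller than the noise level. The cost of reducing the bias of *estimators* was studied by Doss and Sethuraman (1989) and Derumigny and Schmidt-Hieber (2023). We know of no earlier determination of a separation rate under a constraint on the deficit.

Our proofs borrow several ideas. We hide information in the fine scale of a predictor, as do Shah and Peters (2020), and perturb the design and the regression function jointly, as do Robins et al. (2009). We then extrapolate with the three circles theorem, which Moitra and Saks (2013) used in an estimation problem. Our test learns a direction on one subsample and examines it on another, as in Kim and Ramdas (2024) and Lundborg et al. (2024). It also uses the majority device of Nemirovsky and Yudin (1983), and a rejection rule that is correlation-immune in the sense of Siegenthaler (1984).

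Section 2 describes the test, and Section 3 its behavior under the null hypothesis. Section 4 gives its power, the lower bound, and the resulting rate. Exact unbiasedness is the subject of Section 5. The assumptions and proofs are in Section 6.

## 2. Proposed Test

We test $H_0:f_1\in\mathcal F_0=\{g_\theta:\theta\in\Theta\}$, where $\Theta\subset\mathbb R^k$ is compact. Let $\mathcal M$ be the set of distributions of the sample that satisfy (A1)–(A4) of Section 6.1, and let $\mathcal M_0$ be the subset on which $H_0$ holds. The assumptions involve a known constant $R$.

Write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2[0,1]$. To avoid effects at the boundary of $\Theta$, we measure separation from $\mathcal F_0^+=\{g_\theta:\theta\in\Theta^+\}$, where $\Theta^+$ is a fixed compact neighborhood of $\Theta$. Let $\mathcal M_1(\rho)$ be the subset of $\mathcal M$ on which $\operatorname{dist}(f_1,\mathcal F_0^+)\ge\rho$.

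A test is a function $\phi$ of the data with values in $[0,1]$. Fix $0<\alpha<\beta_0<1$. We say that $\phi$ has level $\alpha$ and *deficit at most* $b$ if

$$E_F\phi\le\alpha\ \text{ for } F\in\mathcal M_0,\qquad E_F\phi\ge\alpha-b\ \text{ for } F\in\mathcal M\setminus\mathcal M_0. \tag{2.1}$$

Let $\rho_n(b)$ be the infimum of those $\rho$ for which some test satisfies (2.1) and has power at least $\beta_0$ throughout $\mathcal M_1(\rho)$. Put

$$r_n(K)=(K/n^2)^{(p+1)/(4p+5)}+(K/n)^{1/2}.$$

Our test is built from least squares fits on blocks of consecutive observations. For a block of length $N$, divide $[0,1]$ into $m=\lceil N^{2/3}\rceil$ equal cells. Let $\mathbf z^i\in\mathbb R^{dm}$ have the entries $m^{1/2}T_j^i1\{X_j^i\in\text{cell }l\}$. Call the block *regular* if the smallest eigenvalue of $N^{-1}\sum_i\mathbf z^i\mathbf z^{i\top}$ is at least $1/(2R^2)$. On a regular block, fit (1.1) by least squares with all coefficient functions constant on the cells. The fitted first coefficient is the *block estimator*.

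Choose an even integer $K\ge2$, and let $D$ be the integer constant fixed in (6.2). Put

$$B=DK,\quad N=\lfloor n/(6B)\rfloor,\quad \gamma=\min(\alpha,1-\beta_0)/8,\quad \alpha'=\alpha-N^{-K/20}.$$

Take three consecutive parts of the sample, each of length $\lfloor n/3\rfloor$. In each of the first and third parts, form $2B$ blocks of length $N$ and retain the first $B$ regular ones. Treat the second part as one block. If it is not regular, or if either of the other parts has fewer than $B$ regular blocks, reject with probability $\alpha'$. Otherwise proceed as follows.

1. Project the block estimators from the first part onto the step functions with $\lceil N^{1/3}\rceil$ equal cells, obtaining $\tilde f_1,\ldots,\tilde f_B$. Let $\hat\theta$ be the lexicographically first $\theta\in\Theta$ such that $\|\tilde f_l-g_\theta\|\le N^{-3/10}$ for more than half of the indices $l$. If there is none, reject and stop.

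2. Let $\Pi_\theta$ be the projection onto the orthogonal complement of the partial derivatives $\dot g_\theta$. Let $P_M$ be the projection onto the piecewise polynomials of degree $p$ with $M=\lceil r_n(K)^{-1/(p+1)}\rceil$ equal cells. With $\hat f$ the block estimator from the second part, put $v=\Pi_{\hat\theta}P_M(\hat f-g_{\hat\theta})$ and $\hat u=v/\|v\|$, where $0/0=0$.

3. With $\hat f_1,\ldots,\hat f_B$ the block estimators from the third part, put
$$S_l=\operatorname{sign}\{\langle\hat f_l-g_{\hat\theta},\hat u\rangle+N^{-1/2}\zeta_l\},$$
where the $\zeta_l$ are auxiliary independent $N(0,1)$ variables.

4. Reject with probability $\Psi(S_1,\ldots,S_B)$, defined at (2.2) below.

For $\mathbf s\in\{-1,1\}^B$ and $I\subset\{1,\ldots,B\}$, write $s_I=\prod_{l\in I}s_l$. Let $\mathcal A=\{\mathbf s:|\sum_ls_l|\ge B/2\}$, and expand its indicator as $1_{\mathcal A}(\mathbf s)=\sum_Ia_Is_I$. Define

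$$H(\mathbf s)=\sum_{|I|>K}a_Is_I,\qquad \Psi(\mathbf s)=\alpha'+(1-\alpha-2\gamma)H(\mathbf s)+\gamma s_1s_2\cdots s_K. \tag{2.2}$$

The function $H$ is uniformly close to $1_{\mathcal A}$, but its mean barely responds to small biases in the signs. The last term of $\Psi$ keeps the power from dipping at intermediate alternatives. Lemma 4 shows that $0\le\Psi\le1$.

## 3. Behavior Under the Null Hypothesis

Throughout, constants depend only on $d,p,q,R,\alpha,\beta_0$ and the parametric family, unless we say otherwise.

**Theorem 1.** *Assume* (A1)–(A4). *There is $c_0>0$ such that, for every even $K$ with $2\le K\le c_0n$, the test of Section 2 satisfies*

$$\alpha-2N^{-K/20}\le E_F\phi\le\alpha\qquad\text{for all }F\in\mathcal M_0.$$

*The bounds also hold conditionally on the predictors.*

For fixed $K$, the error in the level is $O(n^{-K/20})$. Neither the variance function nor the error distribution has to be estimated. We have not optimized the number 20.

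The test is intended to establish what is attainable. Under $H_0$ its rejections come mostly from randomization, so the reservations of Perlman and Wu (1999) about tests designed for unbiasedness apply to it.

## 4. Properties Under Alternatives

### 4.1. Power of the proposed test

**Theorem 2.** *Assume* (A1)–(A4). *There are $c_0,C_0>0$ such that, for every even $K$ with $2\le K\le c_0n$, the test of Section 2 has deficit at most $2N^{-K/20}$, and has power at least $\beta_0$ on $\mathcal M_1(C_0r_n(K))$.*

### 4.2. A bound for all tests

The lower bound needs only a small part of the null hypothesis. Call a distribution $P_0$ of $(\mathbf X,\mathbf T)$ a *reference design* if $\min_j|T_j|\ge1/R$ almost surely and the three distributional bounds in (A3) hold with $R/2$ in place of $R$. For example, $\mathbf X$ may be uniform and $\mathbf T$ an independent vector of fair signs.

Let $d\ge2$, and fix a reference design $P_0$ and $\theta_0\in\Theta$. In this subsection the observations are i.i.d., $\sigma\equiv1$, and the errors are $N(0,1)$. Let $\mathcal N_n$ consist of the distributions with $f_1=g_{\theta_0}$, with $f_j=0$ for $j\ge3$, and with a design density $\psi$ relative to $P_0$ such that

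$$\|f_2\|_{C^q}\le n^{-q},\qquad\|\psi-1\|_{C^q}\le n^{-q}.$$

The second norm is taken on $[0,1]^d\times\{\mathbf t:1/R\le|t_j|\le R\text{ for all }j\}$. The integer $q\ge1$ is arbitrary, and $\mathcal N_n\subset\mathcal M_0$ for $n\ge3$.

Let $F_\Delta$ be the distribution with design $P_0$, first coefficient $g_{\theta_0}+\Delta$, and all other coefficients zero. Put $\langle\Delta,\Delta'\rangle_0=E_{P_0}\{\Delta(X_1)\Delta'(X_1)T_1^2\}$.

**Theorem 3.** *Let $d\ge2$. There are $c,C>0$ such that the following holds for all large $n$. Suppose that a test satisfies $|E_F\phi-\alpha|\le b\le1$ for all $F\in\mathcal N_n$. Let $0<\rho\le c$, and let $\Delta$ be a random function taking finitely many values, with $\|\Delta\|_\infty\le\rho$ and $\|\Delta\|_{C^q}\le\rho n^q$. Then, with $\Delta'$ an independent copy of $\Delta$,*

$$\big|E(E_{F_\Delta}\phi)-\alpha\big|\le C\,b^{c/\log n}\,E\exp\big\{Cn\big(|\langle\Delta,\Delta'\rangle_0|+\rho^4\big)\big\}+\frac Cn. \tag{4.1}$$

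Every test satisfying (2.1) meets the hypothesis of the theorem. Indeed, a null distribution with $\sigma\equiv1$ and Gaussian errors is a limit in total variation of alternatives, so its rejection probability lies in $[\alpha-b,\alpha]$.

**Corollary 1.** *Assume* (A1)–(A4) *and $d\ge2$. Suppose that $\sup_{F\in\mathcal N_n}|E_F\phi_n-\alpha|=O(n^{-A})$ for every $A$. Then, for every $C_1>0$,*

$$\limsup_{n\to\infty}\ \inf\big\{E_F\phi_n:F\in\mathcal M_1(C_1n^{-(2p+2)/(4p+5)})\big\}\le\alpha.$$

*Moreover, for every fixed $\Delta\in C^q[0,1]$, the power at $F_{\Delta/\sqrt n}$ tends to $\alpha$.*

The corollary places no restriction on how critical values are obtained. It therefore limits the uniform accuracy of the wild bootstrap, and of any refinement of it, for every rate-optimal test.

### 4.3. Rate-optimality

**Theorem 4.** *Assume* (A1)–(A4) *and $d\ge2$, and put $K_b=1+\log(1/b)/\log n$. There is $c>0$ such that, for all large $n$,*

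$$\rho_n(b)\ge c\min\{1,r_n(K_b)\}\qquad\text{for all }0<b\le1.$$

*For each $0<\varepsilon<1$ there is $C_\varepsilon$ such that, for all large $n$,*

$$\rho_n(b)\le C_\varepsilon\,r_n(K_b)\qquad\text{for all }\exp(-n^{1-\varepsilon})\le b\le1.$$

Hence $\rho_n(b_n)=O(n^{-(2p+2)/(4p+5)})$ if and only if $\log(1/b_n)=O(\log n)$. Requiring a deficit of at most $n^{-A}$ multiplies the separation by a factor of order $(1+A)^{(p+1)/(4p+5)}$. The form of the rate changes at $K_b=n^{1/(2p+3)}$, where it equals the estimation rate $n^{-(p+1)/(2p+3)}$. We do not determine the exact order when $b$ is below the stated range.

An elementary way to obtain deficit $b$ is to take a test of size $b$ and add rejections by tossing a coin. This is not optimal. By (6.9) below, a test of size $1/n$ needs separation of order at least $r_n(\log n)$, whereas $\rho_n(1/n)$ is of order $r_n(1)$.

## 5. Exactly Unbiased Tests

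In this section we restrict $\mathcal M$ to i.i.d. observations and take $b=0$. The first result follows from a completeness argument of the classical kind.

**Theorem 5.** *Assume* (A1)–(A4). *Suppose either that $d\ge2$, or that $d=1$, $g_\theta(x)=e^{\theta x}$, and $\Theta$ is a nondegenerate interval. Then a test of level $\alpha$ with deficit zero has power exactly $\alpha$ at every distribution with a reference design, $\sigma\equiv1$, and Gaussian errors.*

The next result shows that a nonparametric alternative does not by itself force a deficit.

**Theorem 6.** *Assume* (A1)–(A4), *and restrict the i.i.d. model further in one of the following ways.*

(i) *$d=1$, $g_\theta$ is affine in $\theta$, and the errors are symmetric. Separation is measured from $\{g_\theta:\theta\in\mathbb R^k\}$.*

(ii) *The null family consists of one function, and both the design distribution and $\sigma$ are invariant under $t_1\mapsto-t_1$.*

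*Then there is $C_0$ such that, for all large $n$, some test has rejection probability exactly $\alpha$ under $H_0$, deficit zero, and power at least $\beta_0$ at separation $C_0n^{-(2p+2)/(4p+5)}$.*

Case (ii) includes an experiment in which $T_1$ is a fair sign assigned at random. Theorem 3 applies to the same experiment once the design is known only up to a smooth relative error of size $n^{-q}$.

## 6. Technical Details

### 6.1. Assumptions

Fix integers $p\ge0$ and $q\ge1$, and a constant $R\ge2d$. The norm $\|\cdot\|_{C^q}$ is the largest supremum norm of the derivatives of orders $0,\ldots,q$.

(A1) The map $\theta\mapsto g_\theta$ is twice continuously differentiable from a neighborhood of $\Theta^+$ into $C^{p+1}[0,1]$. On $\Theta^+$ it is one-to-one and has linearly independent partial derivatives. Also, $\sup_\Theta\|g_\theta\|_{C^{p+1}}<R$. A single null function ($k=0$) is allowed.

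(A2) $\|f_1\|_{C^{p+1}}\le R$, and $\|f_j\|_{C^q}\le R$ for $j\ge2$.

(A3) The predictors are strictly stationary, with β-mixing coefficients $\beta(j)\le Re^{-j/R}$. Their distribution satisfies three bounds: $|\mathbf T|\le R$; each $X_j$ has a density on $[0,1]$ between $1/R$ and $R$; and the smallest eigenvalue of $E(\mathbf T\mathbf T^\top|\mathbf X)$ is at least $1/R$.

(A4) The errors are i.i.d. and independent of the whole predictor process. They have mean zero, variance one, and $E|\epsilon^i|^3\le R$. The function $\sigma$ is measurable, with $0\le\sigma\le R$.

**Remark 1.** Unlike Park, Hwang, and Park (2011), we require bounded predictors and exclude lagged responses. On the other hand, we allow $q=1$ in every dimension, need no smoothness of the design or of $\sigma$, and use three error moments instead of more than four.

Below, $c$ and $C$ are positive constants that may change from line to line, and $\Phi$ is the standard normal distribution function. Taking $c_0$ small makes $N$ as large as needed and ensures $r_n(K)\le1$.

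### 6.2. Proof of Theorem 1

The constants in the first three lemmas do not depend on $D$.

**Lemma 1.** *A block of length $N$ is regular with probability tending to one as $N\to\infty$, uniformly over $\mathcal M$. Given the predictors, the estimator from a regular block equals $f_1+\eta+\xi$, where $\eta$ is nonrandom and $\|\eta\|\le CN^{-2/3}$. For each $u$ with $\|u\|\le1$, there are nonrandom weights $w_i$ such that*

$$\langle\xi,u\rangle=\sum_iw_i\epsilon^i,\qquad\sum_iw_i^2\le C/N,\qquad\max_i|w_i|\le CN^{-2/3}.$$

**Proof.** By (A3), $E\mathbf z^i\mathbf z^{i\top}$ has smallest eigenvalue at least $R^{-2}$, and $|\mathbf z^i|^2\le mR^2$. Split the indices into residue classes modulo $j=\lceil\log^2N\rceil$. The predictors in each class are within total variation $N\beta(j)$ of an i.i.d. sequence.

We use the matrix Chernoff bound (Tropp (2012), Theorem 1.1). For independent nonnegative definite matrices of dimension $dm$ and norm at most $L$, whose expected sum has smallest eigenvalue $\lambda$, the sum has an eigenvalue below $\lambda/2$ with probability at most $dm\,e^{-\lambda/(8L)}$. Applying this to each class bounds the probability of irregularity by

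$$j\big[N\beta(j)+dm\exp\{-cN/(jm)\}\big]\to0.$$

Let $\mathbf Z$ have rows $\mathbf z^{i\top}$. On a regular block, $(\mathbf Z^\top\mathbf Z)^{-1}\mathbf Z^\top$ has operator norm at most $CN^{-1/2}$, and its columns have norm at most $Cm^{1/2}/N$. Replacing each $f_j$ by its cell averages changes $f_1$, and the regression function, uniformly by $O(1/m)$. The operator norm bound now gives the bounds on $\eta$ and $\sum w_i^2$. The column bound gives the bound on $\max|w_i|$. ∎

**Lemma 2.** *For all $\theta\in\Theta$ and $f\in L_2[0,1]$,*

$$\big|\operatorname{dist}(f,\mathcal F_0^+)-\|\Pi_\theta(f-g_\theta)\|\big|\le C\|f-g_\theta\|^2.$$

**Proof.** Both terms on the left are at most $\|f-g_\theta\|$, so we may assume that this norm is small. Write $f-g_\theta=\Pi_\theta(f-g_\theta)+\dot g_\theta^\top a$, where $|a|\le C\|f-g_\theta\|$. Then $\theta+a\in\Theta^+$, and Taylor's formula for $g_{\theta+a}$ gives the upper bound on the distance.

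Conversely, let $g_{\theta'}$ be a point of $\mathcal F_0^+$ nearest to $f$. By (A1) and compactness, $|\theta'-\theta|\le C\|g_{\theta'}-g_\theta\|\le2C\|f-g_\theta\|$. Taylor's formula gives $\|\Pi_\theta(g_{\theta'}-g_\theta)\|\le C\|f-g_\theta\|^2$, and the triangle inequality finishes the proof. ∎

Suppose that Step 3 is reached. Condition on all predictors and on the first two parts of the sample. The signs $S_l$ are then independent. Write $\mu_l$ for their conditional means, and put $\delta=\langle f_1-g_{\hat\theta},\hat u\rangle$.

**Lemma 3.** *There are numbers $1\le\varsigma_l\le C$ such that*

$$\big|\mu_l-\{2\Phi(N^{1/2}\delta/\varsigma_l)-1\}\big|\le CN^{-1/6}. \tag{6.1}$$

*There is also a constant $\Gamma\ge1$ such that, for large $N$, at least one of the following holds:*

(a) *$\max_l|\mu_l|\le2N^{-1/10}$;*

(b) *all $\mu_l$ have the same sign, and $\max_l|\mu_l|\le\Gamma\min_l|\mu_l|$.*

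**Proof.** By Lemma 1, $S_l$ is the sign of

$$\delta+O(N^{-2/3})+\sum_iw_i\epsilon^i+N^{-1/2}\zeta_l.$$

The random part has variance $\varsigma_l^2/N$, with $1\le\varsigma_l\le C$. Write $\zeta_l$ as a sum of arbitrarily small independent normal variables. The Berry–Esseen theorem then bounds the error of normal approximation by $CN^{3/2}\sum|w_i|^3\le CN^{-1/6}$. This proves (6.1).

Let $x=\min(1,N^{1/2}|\delta|)$. The expression in braces in (6.1) has the sign of $\delta$, and its modulus lies between $c_1x$ and $x$ for a constant $c_1>0$. If $x\le N^{-1/10}$, then (a) holds. Otherwise, for large $N$, the error in (6.1) is at most $c_1x/2$, and (b) holds with $\Gamma=4/c_1$. ∎

Now fix an integer $D\ge3$ such that

$$2eD^2e^{-D/8}\le\gamma/\Gamma. \tag{6.2}$$

**Lemma 4.** *For large $N$, we have $0\le\Psi\le1$ everywhere and $\Psi\ge1-5\gamma$ on $\mathcal A$. Let $\mathbf S$ be a vector of independent signs with means $\mu_l$, and put $t=\max_l|\mu_l|$. If $t\le1/D$, then $|E\Psi(\mathbf S)-\alpha'|\le t^K$. If* (b) *of Lemma 3 holds, then $E\Psi(\mathbf S)\ge\alpha'$.*

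**Proof.** Hoeffding's inequality gives $|a_I|\le2^{-B}|\mathcal A|\le2e^{-B/8}$. There are at most $(eD)^K$ sets with $|I|\le K$. Therefore

$$\|H-1_{\mathcal A}\|_\infty\le2(eDe^{-D/8})^K\le\gamma(\Gamma D)^{-K}. \tag{6.3}$$

This gives the pointwise bounds on $\Psi$ once $N^{-K/20}\le\gamma$.

If $t\le1/D$, then

$$|EH(\mathbf S)|\le2e^{-B/8}\sum_{j>K}\binom Bjt^j\le2e^{-B/8}(Dt)^K(1+1/D)^B\le\gamma(t/\Gamma)^K.$$

Since $|\mu_1\cdots\mu_K|\le t^K$, the first assertion about $E\Psi$ follows.

If $t>1/D$, then (6.3) gives $EH(\mathbf S)\ge-\gamma(t/\Gamma)^K$. This lower bound thus holds for every $t$. Under (b), we have $\mu_1\cdots\mu_K\ge(t/\Gamma)^K$, because $K$ is even. Hence $E\Psi(\mathbf S)\ge\alpha'$. ∎

**Proof of Theorem 1.** Condition on the predictors. We may assume that enough blocks are regular, since otherwise the rejection probability is $\alpha'$.

Lemma 1 and the Lipschitz property of $f_1$ give $E\|\tilde f_l-f_1\|^2\le CN^{-2/3}$. Thus $\|\tilde f_l-f_1\|>N^{-3/10}$ with probability at most $CN^{-1/15}$, independently over $l$. Let $\Omega$ be the event that this happens for fewer than half of the indices. For every $F\in\mathcal M$,

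$$P(\Omega^c)\le2^B(CN^{-1/15})^{B/2}\le(CN^{-1/10})^K. \tag{6.4}$$

Two majorities intersect. Hence, on $\Omega$, whenever $\hat\theta$ exists,

$$\|f_1-g_{\hat\theta}\|\le2N^{-3/10}. \tag{6.5}$$

Now assume $H_0$. On $\Omega$ the true parameter meets the condition of Step 1, so $\hat\theta$ exists. Since $\hat u$ lies in the range of $\Pi_{\hat\theta}$, Lemma 2 gives

$$|\delta|\le\|\Pi_{\hat\theta}(f_1-g_{\hat\theta})\|\le CN^{-3/5}.$$

By (6.1), $\max|\mu_l|\le CN^{-1/10}$. Lemma 4 and (6.4) show that the rejection probability differs from $\alpha'$ by at most $2(CN^{-1/10})^K$. For large $N$ this is at most $N^{-K/20}$, whatever the value of $K$. ∎

### 6.3. Proof of Theorem 2

**Lemma 5.** *Let $1\le K\le c_0n$. Carry out Step 2 on a regular second part, with a fixed $\theta\in\Theta$ in place of $\hat\theta$. Put $h=\Pi_\theta(f_1-g_\theta)$. If $\Lambda$ exceeds a sufficiently large constant and $\|h\|\ge\Lambda r_n(K)$, then, given the predictors,*

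$$P\big\{\langle f_1-g_\theta,\hat u\rangle\ge\Lambda(K/n)^{1/2}/6\big\}\ge1-C/\Lambda^2.$$

**Proof.** Put $r=r_n(K)$ and $t=(K/n)^{1/2}$. Then $t\le r$. Also $M/n\le2r^4/t^2$, because $r^{4+1/(p+1)}\ge t^2/n$.

By Lemma 1 and piecewise polynomial approximation, $v=h+\eta'+\xi'$, where

$$\|\eta'\|\le C(M^{-p-1}+n^{-2/3})\le\|h\|/4,\qquad E\|\xi'\|^2\le CM/n,\qquad E\langle\xi',h\rangle^2\le C\|h\|^2/n.$$

With probability at least $1-C/\Lambda^2$, we have both $\|\xi'\|\le\Lambda r^2/t$ and $|\langle\xi',h\rangle|\le\|h\|^2/4$. In that case

$$\langle f_1-g_\theta,\hat u\rangle=\frac{\langle h,v\rangle}{\|v\|}\ge\frac{\|h\|^2/2}{2\|h\|+\Lambda r^2/t}\ge\frac{\Lambda t}6.\qquad∎$$

**Proof of Theorem 2.** If the test stops before Step 3, it rejects with probability at least $\alpha'$. Otherwise Lemmas 3 and 4 bound its conditional rejection probability below by $\alpha'-(2N^{-1/10})^K$. This holds for every $F\in\mathcal M$ and all values of $\hat\theta$ and $\hat u$, which proves the bound on the deficit.

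Let $F\in\mathcal M_1(C_0r_n(K))$. By Lemma 1, Markov's inequality and (6.4), with probability at least $1-\gamma$ enough blocks are regular and $\Omega$ occurs. On this event, either Step 1 rejects, or (6.5) and Lemma 2 give

$$\|\Pi_{\hat\theta}(f_1-g_{\hat\theta})\|\ge C_0r_n(K)-CN^{-3/5}\ge C_0r_n(K)/2$$

for large $C_0$. Here we used $N\ge n/(12DK)$.

Apply Lemma 5 conditionally on the first part. With conditional probability at least $1-\gamma$, it gives $N^{1/2}\delta\ge cC_0$. For large $C_0$ and $N$, (6.1) then gives $P(S_l=-1)\le\gamma/4$ for each $l$. Markov's inequality yields $P(\mathbf S\notin\mathcal A)\le\gamma$. Since $\Psi\ge1-5\gamma$ on $\mathcal A$, the power is at least $1-8\gamma\ge\beta_0$. ∎

### 6.4. Proof of Theorem 3

We construct an entire function whose values near zero are controlled by null rejection probabilities. Its value at one is close to the average power minus $\alpha$. The following lemma connects the two.

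**Lemma 6.** *Let $0<z_0\le1$, $0\le b\le1$ and $W\ge1$. Suppose that $G$ is entire, $|G|\le2b$ on $[-z_0,z_0]$, and $|G|\le2W$ on $\{|z|\le2\}$. Then*

$$|G(1)|\le2W\,b^{\log(3/2)/\log(3/z_0)}.$$

**Proof.** Consider $w\mapsto z_0(w+w^{-1})/2$ on the annulus $1\le|w|\le3/z_0$. It maps the inner circle onto $[-z_0,z_0]$ and the outer circle into $\{|z|\le2\}$. It maps some $w_1\in[1,2/z_0]$ to 1. Hadamard's three circles theorem gives $|G(1)|\le(2b)^\vartheta(2W)^{1-\vartheta}$, where $\vartheta=\log\{3/(z_0w_1)\}/\log(3/z_0)$. The numerator of $\vartheta$ is at least $\log(3/2)$. ∎

**Proof of Theorem 3.** Subtract $g_{\theta_0}(X_1^i)T_1^i$ from each response. Let $Q$ be the distribution of the resulting sample under $F_0$. Under $Q$ the design is $P_0$, and the responses are $N(0,1)$ and independent of the design. For complex $u$, put $\mathcal E(u,y)=\exp(uy-u^2/2)$. Then

$$\int\mathcal E(u,y)\overline{\mathcal E(u',y)}\,d\Phi(y)=\exp(u\overline{u'}). \tag{6.6}$$

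*Construction.* Let $J=n^{27}$. Choose a smooth function $\chi$ with values in $[0,1]$ and support in $(0,1)$, equal to one on $[1/J,1-1/J]$, whose $j$th derivative is $O(J^j)$. Let $\lambda_0,\ldots,\lambda_{J-1}$ be independent and uniform on $[-1,1]$, and independent of $\Delta$. Put

$$\lambda(x)=\sum_{l=0}^{J-1}\lambda_l\chi(Jx-l).$$

Let $\kappa$ be a fixed smooth even density supported in $[-1,1]$, and let $\kappa_n(v)=n^2\kappa(n^2v)$. With $\rho_*=2R^2\rho$, define

$$h(\mathbf x,\mathbf t)=\frac{\Delta(x_1)t_1}{\rho_*t_2},\qquad a(\mathbf x,\mathbf t)=2\kappa_n\{\lambda(x_2)-h(\mathbf x,\mathbf t)\}.$$

Note that $|h|\le1/2$. The weight $a$ concentrates on design points where the nuisance term $\rho_*\lambda(x_2)t_2$ nearly equals $\Delta(x_1)t_1$. For complex $z$, put

$$\ell_z(\mathbf x,\mathbf t,y)=\{1-z+za(\mathbf x,\mathbf t)\}\,\mathcal E(z\rho_*\lambda(x_2)t_2,y),$$

$$L_z=E_{\Delta,\lambda}\prod_{i=1}^n\ell_z(\mathbf X^i,\mathbf T^i,Y^i),\qquad G(z)=E_Q\{(\phi-\alpha)L_z\}.$$

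By dominated convergence, $G$ is entire.

*Small real $z$.* By the chain rule, the $C^q$ norms of $a$ and $\rho_*\lambda$ are at most $n^A$ for a constant $A$, for all values of $\Delta$ and $\lambda$. Let $z_0=n^{-A-q-2}$ and $z\in[-z_0,z_0]$. The constant $Z=\int(1-z+za)\,dP_0$ satisfies $|Z-1|\le2n^{-q-2}$. Therefore

$$\psi=(1-z+za)/Z,\qquad f_2=z\rho_*\lambda$$

define a distribution $F\in\mathcal N_n$, and $\prod_i\ell_z=Z^n\,dF/dQ$ with $Z^n\le2$. Averaging over $\Delta$ and $\lambda$ gives $|G(z)|\le2b$.

*Averaging over $\lambda$.* Call an index $i$ bad if $X_2^i$ shares its cell of length $1/J$ with another observation, or lies in the part of its cell where $\chi<1$. Let $\nu$ be the number of bad indices.

Let $I_i$ indicate that $X_2^i$ lies where $\chi<1$, or in the cell of an earlier observation. Then $\nu\le2\sum_iI_i$. Given the earlier observations, $I_i=1$ has probability at most $2Rn/J$. It follows that

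$$E_Q\,n^{12\nu}\le(1+2Rn^{25}/J)^n\le1+C/n. \tag{6.7}$$

Given the sample and $\Delta$, each index that is not bad involves its own uniform variable $\lambda_l$. Averaging over that variable replaces its factor $\ell_z$ by

$$\ell^*_{z,\Delta}=(1-z)\,E\,\mathcal E(z\rho_*\lambda_0t_2,y)+z\,E\,\mathcal E\big(z\Delta(x_1)t_1+z\rho_*Vt_2,y\big). \tag{6.8}$$

The expectations are over $\lambda_0$ and over a variable $V$ with density $\kappa_n$. We use (6.8) to define $\ell^*_{z,\Delta}$ at all design points.

*The disc $|z|\le2$.* Formula (6.8) is the integral of $\mathcal E(u,y)$ against a complex measure in $u$. This measure is supported in $\{|u|\le C\rho\}$. It has mass one, total variation at most five, and first moment $z^2\Delta(x_1)t_1$. Expanding the exponential in (6.6), we obtain

$$k(\mathbf x,\mathbf t):=\int\ell^*_{z,\Delta}\overline{\ell^*_{z,\Delta'}}\,d\Phi(y)=1+|z|^4\Delta(x_1)\Delta'(x_1)t_1^2+O(\rho^4).$$

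In particular, $|k|\ge1/2$ when $\rho\le c$, and

$$\int|k|^2dP_0\le1+32|\langle\Delta,\Delta'\rangle_0|+C\rho^4.$$

For a bad index we use the bound $\int|\ell_z|^2d\Phi\le Cn^4\le n^6/2$. Express $|L_z|^2$ using two independent copies of $(\Delta,\lambda)$, and integrate out the responses. This gives

$$E_Q|L_z|^2\le E_{\Delta,\Delta'}E_Q\Big\{n^{6\nu}\prod_{i=1}^n|k(\mathbf X^i,\mathbf T^i)|\Big\}.$$

Let $W=E\exp\{Cn(|\langle\Delta,\Delta'\rangle_0|+\rho^4)\}\ge1$. By the Cauchy–Schwarz inequality and (6.7), the right side is at most $(2W)^{1/2}$. Thus $|G(z)|\le2W$.

*The point $z=1$.* On $\{\nu=0\}$, we have $L_1=E_\Delta\prod_i\ell^*_{1,\Delta}$. The latter is the density, relative to $Q$, of the mixture of the $F_\Delta$ after each response has been shifted by a random amount of size at most $Cn^{-2}$. These shifts are independent of the Gaussian errors, and change the distribution by at most $C/n$ in total variation.

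Moreover, $Q(\nu>0)$ and $E_Q(L_1;\nu>0)$ are both at most

$$E_Q(n^{3\nu};\nu>0)\le E_Qn^{12\nu}-1\le C/n.$$

Hence $G(1)$ differs from $E(E_{F_\Delta}\phi)-\alpha$ by at most $C/n$. Since $\log(3/z_0)\le C\log n$, Lemma 6 gives (4.1). ∎

### 6.5. Proofs of Corollary 1 and Theorem 4

We use Ingster's prior of random signs. Put

$$U(\rho)=\min\{n\rho^2,\ n^2\rho^{(4p+5)/(p+1)}\}.$$

**Lemma 7.** *For $1/n\le\rho\le c$, there is a random function $\Delta$ as in Theorem 3 such that $F_\Delta\in\mathcal M_1(c\rho)$ always, and the expectation on the right of* (4.1) *is at most $2e^{CU(\rho)}$. The likelihood ratio $L$ of the mixture of the $F_\Delta$ with respect to $F_0$ satisfies*

$$E_{F_0}L^2\le e^{CU(\rho)}. \tag{6.9}$$

**Proof.** Fix a nonzero smooth function $\omega$ supported in $(0,1)$, with integral zero and $\|\omega\|_{C^{\max(q,p+1)}}\le1$. Let $c_1=\min(1,R-\sup_\Theta\|g_\theta\|_{C^{p+1}})$ and $M=\lfloor(c_1/\rho)^{1/(p+1)}\rfloor\le n$. With independent fair signs $s_l$, put

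$$\Delta(x)=\rho\sum_{l=0}^{M-1}s_l\,\omega(Mx-l).$$

Then (A2) and the conditions of Theorem 3 hold, and $\|\Delta\|=\rho\|\omega\|$. The inner product of $\Delta$ with each component of $\dot g_{\theta_0}$ is $O(\rho/M)$. For small $\rho$, Lemma 2 therefore gives $\operatorname{dist}(g_{\theta_0}+\Delta,\mathcal F_0^+)\ge\rho\|\omega\|/2$.

Next, $\langle\Delta,\Delta'\rangle_0=\sum_ls_ls_l'v_l$ with $0\le v_l\le C\rho^2/M$. Since $\cosh x\le\exp\{\min(|x|,x^2)\}$, for every real $t$,

$$E\exp\{tn\langle\Delta,\Delta'\rangle_0\}\le\exp\{C(|t|+t^2)U(\rho)\}.$$

Also $n\rho^4\le U(\rho)$. The bound for (4.1) follows from $e^{|x|}\le e^x+e^{-x}$. Finally, by (6.6),

$$E_{F_0}L^2=E\Big(\int e^{\Delta(x_1)\Delta'(x_1)t_1^2}dP_0\Big)^n\le E\exp\{n\langle\Delta,\Delta'\rangle_0+Cn\rho^4\},$$

which gives (6.9). ∎

**Proof of Corollary 1.** Let $b_n$ be the supremum in the hypothesis. Then $b_n^{c/\log n}\to0$. For the first assertion, apply Theorem 3 and Lemma 7 with $\rho$ a sufficiently large multiple of $n^{-(2p+2)/(4p+5)}$, so that $U(\rho)$ stays bounded. For the second, apply Theorem 3 to the nonrandom function $\Delta/\sqrt n$, with $\rho=(1+\|\Delta\|_{C^q})/\sqrt n$. ∎

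**Proof of Theorem 4.** Let $\phi$ satisfy (2.1). Take $\rho=c_2\min\{1,r_n(K_b)\}$, where $c_2\le1/2$ is a small constant. One of the two terms of $r_n(K_b)$ is at least half of their sum, so $U(\rho)\le4c_2^2K_b$. By Theorem 3 and Lemma 7, the average power against the $F_\Delta$ is at most

$$\alpha+C\exp\{-c(K_b-1)+Cc_2^2K_b\}+C/n.$$

There is a constant $K_0$ such that this is below $\beta_0$ for all $K_b\ge K_0$, all sufficiently small $c_2$, and large $n$.

If $K_b<K_0$, then (6.9) bounds the average power by $\alpha+\{\exp(Cc_2^2K_0)-1\}^{1/2}$. This is below $\beta_0$ after decreasing $c_2$. Since $F_\Delta\in\mathcal M_1(c\rho)$, the lower bound follows.

For the upper bound, let $K$ be the smallest even integer with $K\ge40K_b/\varepsilon$. For large $n$, uniformly in the stated range of $b$, we have $K\le n^{1-\varepsilon}$ and $N\ge n^{\varepsilon/2}$. Therefore

$$2N^{-K/20}\le2n^{-K_b}=2b/n\le b.$$

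Theorems 1 and 2 give $\rho_n(b)\le C_0r_n(K)\le C_\varepsilon r_n(K_b)$. ∎

### 6.6. Proofs of Theorems 5 and 6

**Proof of Theorem 5.** We may symmetrize $\phi$ in the observations. Fix a reference design $P_0$, Gaussian errors, $\sigma\equiv1$, and a null regression function. Let $h(w_1,\ldots,w_n)$ be the conditional rejection probability minus $\alpha$, given design points $w_1,\ldots,w_n$.

As noted after Theorem 3, the null rejection probability equals $\alpha$. Hence

$$\int h\prod_i\psi(w_i)\,dP_0^n=0$$

for all smooth $\psi$ uniformly close to one. Normalization of $\psi$ is immaterial here, by homogeneity. The left side is a polynomial in $\psi$, so it vanishes for all smooth $\psi$. Since $h$ is symmetric, polarization gives $h=0$ almost everywhere.

Apply this to a countable dense set of null regression functions. For almost every design, the entire function

$$u(\boldsymbol\mu)=E\phi(w_1,\ldots,w_n,\boldsymbol\mu+\boldsymbol\epsilon)-\alpha$$

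then vanishes at every null mean vector. It suffices to show that $u\equiv0$.

If $d\ge2$, the $X_2^i$ are almost surely distinct and $T_2^i\ne0$. The null mean vectors therefore contain an open subset of $\mathbb R^n$, and $u\equiv0$.

In the exponential case, $u$ vanishes at $(T_1^ie^{\theta X_1^i})_{i\le n}$ for $\theta$ in an interval, and hence for all complex $\theta$. The $X_1^i$ are almost surely linearly independent over the rationals. By Kronecker's theorem, purely imaginary values of $\theta$ give a dense subset of the torus $\{\boldsymbol\mu\in\mathbb C^n:|\mu_i|=|T_1^i|\text{ for all }i\}$. Cauchy's formula on this torus gives $u\equiv0$. ∎

**Proof of Theorem 6.** Fix $\theta_0\in\Theta$ and an integer $B$ with $2^{1-B}\le\alpha$. Compute $\hat u$ as in Step 2, with $K=1$ and $\hat\theta=\theta_0$. Put $\hat u=0$ if the second part is irregular.

In the third part, form $B$ blocks of a common length $N$ of order $n$. Compute their estimators $\hat f_l$ from the responses $Y^i-g_{\theta_0}(X_1^i)T_1^i$. On an irregular block let $S_l=\operatorname{sign}\zeta_l$. On a regular block let

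$$S_l=\operatorname{sign}\{\langle\hat f_l,u_l\rangle+N^{-1/2}\zeta_l\},$$

with $u_l$ chosen as follows.

In case (i), let $\mathcal V$ be the span of the partial derivatives of $g_\theta$. Let $\mathcal V_l$ be the space of fits obtained on block $l$ from noiseless responses whose coefficient lies in $\mathcal V$. Take $u_l$ to be the projection of $\hat u$ onto $\mathcal V_l^\perp$. Under $H_0$, $\langle\hat f_l,u_l\rangle$ is a linear combination of symmetric errors, so $S_l$ is a fair sign. By Lemma 1 and finite dimensionality, the fit of $v\in\mathcal V$ is within $CN^{-2/3}\|v\|$ of $v$. Since $\hat u\perp\mathcal V$, it follows that $\|u_l-\hat u\|\le CN^{-2/3}$.

In case (ii), take $u_l=\hat u$. Under $H_0$, reversing all $T_1^i$ in a block preserves the distribution of the predictors, the adjusted responses, and regularity. It changes $\hat f_l$ to $-\hat f_l$. Again $S_l$ is a fair sign.

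Now condition on the second part only. In both cases the $S_l$ are i.i.d., with a mean $\mu$ that is zero under $H_0$. They all agree with probability

$$2^{-B}\{(1+\mu)^B+(1-\mu)^B\}\ge2^{1-B},$$

with equality at $\mu=0$. Reject when they all agree, and otherwise reject with probability $(\alpha-2^{1-B})/(1-2^{1-B})$. This test has rejection probability $\alpha$ under $H_0$, and at least $\alpha$ everywhere.

Finally, on a regular block, $\langle\hat f_l,u_l\rangle$ has conditional mean $\langle f_1-g_{\theta_0},\hat u\rangle+O(n^{-2/3})$ and variance $O(1/n)$. In both cases the separation equals $\|\Pi_{\theta_0}(f_1-g_{\theta_0})\|$. Lemmas 1 and 5 and Chebyshev's inequality show that all signs are positive with probability at least $\beta_0$, when $C_0$ and $n$ are large. ∎
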